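\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sd}{\mathbf{sd}_\lambda}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Localized sketching and the round complexity of distributed regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares and ridge regression in $d$ variables when the rows of the data are split among $J$ nodes that communicate in $r$ rounds. Block diagonal sketches can match the sample complexity of global sketches if their block sizes are tuned to the data. We determine the cost of this tuning. For entries of $L\gtrsim r^2\log(dJ)$ bits, every $r$-round protocol, linear or not, must send $\Omega(d^2LJ^{1/r}/r^5)$ bits. This holds even if feedback is free and the objective need only be approximated within a factor $2^{L/2}$. Block diagonal sketches with adaptively chosen sizes attain the exponent $1/r$ on all inputs, with no incoherence assumption. For fixed $r$ and $\log^r d\le J\le d$, the communication complexity is therefore $\Theta(d^2LJ^{1/r})$. For $\sqrt d\le J\le d$, coming within polylogarithmic factors of a global sketch takes $\Theta(\log d/\log\log d)$ rounds.
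\end{abstract}

\section{Introduction}

Sketching replaces a large linear algebra problem by a small random one with nearly the same solution \cite{woodruff}. A basic example is ridge regression. Given $A\in\R^{\widetilde N\times d}$, $b\in\R^{\widetilde N}$ and $\lambda\ge0$, the problem is
\begin{equation}\label{eq:ridge}
x_*\in\arg\min_{x\in\R^d} f(x),\qquad f(x):=\norm{Ax-b}^2+\lambda\norm{x}^2 .
\end{equation}
Least squares is the case $\lambda=0$. For a suitable random matrix $S$, the solution of
\begin{equation}\label{eq:sketched}
\hat x\in\arg\min_{x\in\R^d}\ \norm{SAx-Sb}^2+\lambda\norm{x}^2
\end{equation}
satisfies $f(\hat x)\le(1+\epsilon)f(x_*)$. About $\sd/\epsilon$ rows suffice, where $\sd\le d$ is the statistical dimension \cite{acw}. For constant $\epsilon$ and $L$-bit data, such a sketch occupies about $d^2L$ bits at most.

Now suppose that the data are acquired at $J$ separate nodes. Node $j$ holds $A_j\in\R^{N\times d}$ and $b_j\in\R^N$, with $\widetilde N=JN$, and a central agent must produce $\hat x$. For this setting, Srinivasa, Davenport and Romberg \cite{sdr} proposed \emph{localized sketching}, in which
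\begin{equation}\label{eq:model}
S_DA=\begin{bmatrix}S_1&&\\&\ddots&\\&&S_J\end{bmatrix}
\begin{bmatrix}A_1\\ \vdots\\ A_J\end{bmatrix}
=\begin{bmatrix}S_1A_1\\ \vdots\\ S_JA_J\end{bmatrix},
\qquad S_j\in\R^{M_j\times N}.
\end{equation}
Their aim was a total size $\sum_jM_j$ no larger than that of one global sketch, so that a typical node sends far fewer rows than its own rank. However, their block sizes depend on an orthobasis of the whole matrix, which no node has. They suggested an iterative estimation procedure and left its analysis open. The real cost of localized sketching has to include this coordination.

Two points on the resulting tradeoff are known. In one round, every node can send its normal equations, for a total of about $Jd^2L$ bits. With polylogarithmically many rounds, Ghadiri et al.\ \cite{ghadiri} achieve $\widetilde O(JdL+d^2L)$ bits. Is the repeated interaction needed? One might hope that a single round could locate the important nodes and a second round could collect their data. One might also hope that nonlinear messages could do better than sketches.

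We show that neither is possible. With $r$ rounds, the optimal overhead relative to a global sketch is $J^{1/r}$. It is attained by sketches of the form \eqref{eq:model}, with the block sizes as the only feedback. No protocol improves the exponent, even if the nodes send arbitrary functions of their data and hear all earlier messages for free. For example, with $J=d$ nodes, one, two and three rounds cost $\Theta(d^3L)$, $\Theta(d^{5/2}L)$ and $\Theta(d^{7/3}L)$ bits.

\subsection{Related work}

Block diagonal random matrices were analyzed for compressed sensing in \cite{eftekhari} and for matrix products and ridge regression in \cite{sdr}. Later work on local sketches includes \cite{hybrid,sparse}.

Vempala, Wang and Woodruff \cite{vww} studied the bit complexity of distributed linear systems and regression. They proved a lower bound of $\widetilde\Omega(Jd+d^2L)$ for randomized protocols. The work closest to ours is that of Ghadiri et al.\ \cite{ghadiri}. Besides the upper bound quoted above, they showed that the term $JdL$ is necessary under a restriction on the number of rounds. To our knowledge, no lower bound exceeding $JdL+d^2L$ was known for randomized constant-factor approximation in this model, even with two rounds. The larger bound $\Omega(Jd^2)$ of \cite{llw} concerns a different model, in which $A$ is a sum of local matrices. Arjevani and Shamir \cite{as} prove one-round bounds for general algorithms and multi-round bounds for algorithms of a restricted form.

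Our upper bound adapts one of the protocols in \cite{ghadiri}, which estimates block leverage scores from sketches and enlarges the sketches of the nodes whose estimates saturate. Related iterative schemes appear in \cite{lmp,uniform}. We change the schedule of sizes, allow a ridge term, and remove logarithmic factors from the leading term. The main contribution of this paper is the lower bound.

Tradeoffs between rounds and communication are known for matching \cite{anrw}, maximum coverage \cite{ak} and low-dimensional linear programming \cite{akz}. From the first two we borrow the general plan of hiding a smaller hard instance among decoys. Regression needs a different hiding argument. The decoys must satisfy common linear equations, and the nodes can test such equations by cheap iterative methods.

Our hiding argument is related to lower bounds for random linear equations under memory or communication limits, over $\mathbb F_2$ \cite{raz,cg} and over the reals \cite{ssv,openai}. In the real-valued results each equation is seen once, whereas our nodes keep their equations and speak repeatedly. We use a Gaussian version of the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{gpw}. We also use Markov's inequality for polynomials in the manner of the polynomial method \cite{ns}.

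\section{Main results}\label{sec:main}

We give a lower bound for all protocols and a matching upper bound for the block model \eqref{eq:model}. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{Protocols, statistical dimension and block leverage scores}

\textbf{Protocols:} In each of $r$ rounds, all nodes simultaneously send binary strings, which may be empty. A message may depend on the sender's data, on shared and private randomness, and on all messages of earlier rounds. The central agent computes $\hat x$ from the messages and the shared randomness. The \emph{cost} is the worst-case total length of the messages. Feedback and computation are free, so lower bounds in this model also hold in the usual coordinator model. An \emph{$L$-bit input} has integer entries of absolute value at most $2^L$.

\medskip\noindent
\textbf{Statistical dimension:} This is $\sd=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$, where the sum runs over the nonzero singular values of $A$.

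\medskip\noindent
\textbf{Block leverage scores:} The score of node $j$ is
\[
\tau_j=\tr\big(A_j(A^TA+\lambda I)^{+}A_j^T\big).
\]
The scores add up to $\sd$. For $\lambda=0$, they are the quantities that the estimation procedure of \cite{sdr} approximates.

\subsection{Communication bounds for localized sketching}

\subsubsection*{A lower bound for all protocols}

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $\min(d,J)\ge Cr^4$, $N\ge d$, $L\ge Cr^2\log(dJ)$ and $0\le\lambda\le2^{L/2}$. Suppose that on every $L$-bit input, an $r$-round protocol returns $\hat x$ with
\[
f(\hat x)\le 2^{L/2}f(x_*)
\]
with probability at least $1/10$. Then its cost is at least
\[
\frac{c}{r^5}\,d^2L\,J^{1/r}.
\]
\end{theorem}

For fixed $r$, entries of logarithmic length suffice. The same bound holds for computing a constant-distortion subspace embedding of $[A\ b]$ at the central agent, since such an embedding gives a constant-factor solution of least squares.

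\subsubsection*{Block diagonal sketching in $r$ rounds}

A \emph{sign sketch} of size $M$ is an $M\times N$ matrix with independent, uniformly random entries $\pm1/\sqrt M$.

\begin{theorem}\label{thm:upper}
Let $1\le r\le\log_2J$ and $0<\epsilon\le1$. Suppose that a number $D\ge\max(\sd,1)$ is known, for instance $D=d$. There is an $r$-round procedure in which every message is a sign sketch $S_j[A_j\ b_j]$ and the only feedback is the size of the next sketch. For all real $A$ and $b$, it returns $\hat x$ with $f(\hat x)\le(1+\epsilon)f(x_*)$ with probability at least $0.99$. The total number of rows sent is
\[
O\Big(rD\,(J/\epsilon)^{1/r}+rD\big(\log(2d)+1/\epsilon\big)+J\log J\Big).
\]
\end{theorem}

On $L$-bit inputs with $N\le2^L$, an unnormalized sketched row takes $O(dL)$ bits. The two theorems then match.

\begin{corollary}\label{cor}
Fix $\epsilon\in(0,1]$. Consider $(1+\epsilon)$-approximate regression with success probability $0.99$ on $L$-bit inputs, where $d\le N\le2^L$, $0\le\lambda\le2^{L/2}$ and $d\to\infty$.
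\begin{enumerate}
\item[(i)] If $r$ is fixed, $\log^rd\le J\le d$ and $L\ge Cr^2\log d$, the optimal cost in $r$ rounds is $\Theta(d^2LJ^{1/r})$.
\item[(ii)] If $a\ge2$ is fixed, $\sqrt d\le J\le d$ and $L\ge C\log^3d$, the least number of rounds that allows cost $O(d^2L\log^ad)$ is $\Theta(\log d/\log\log d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $D=d$. In (i), the first term in Theorem~\ref{thm:upper} dominates. For the upper bound in (ii), take $r=\lceil\log d/\log\log d\rceil$. For the lower bound we may assume $r\le\log d$, and then Theorem~\ref{thm:lower} forces $J^{1/r}=O(\log^{a+5}d)$.
\end{proof}

When $J$ is much larger than $d$, the last term in Theorem~\ref{thm:upper} can dominate. Up to logarithmic factors, it corresponds to the term $JdL$ in the coordinator-model bounds of \cite{ghadiri}.

\subsubsection*{Estimating the block leverage scores}

Theorem~\ref{thm:lower} also limits every method for choosing the block sizes. Let $\lambda=0$, $J\le d$ and $N\le2^L$, and assume the conditions of that theorem on the parameters. Suppose that in $r-1$ rounds, with probability at least $1/2$, the central agent finds numbers $\tilde\tau_j\ge\tau_j$ whose sum is $O(d)$. By Lemma~\ref{lem:final}, one more round of cost $O(d^2L\log d)$ then solves least squares within a factor of two. Hence the estimation itself costs $\Omega(d^2LJ^{1/r}/r^5)$ bits whenever $J^{1/r}\ge Cr^5\log d$. In the regime of Corollary~\ref{cor}(ii), any estimator with nearly optimal communication must therefore iterate $\Omega(\log d/\log\log d)$ times.

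\section{Proof Sketch}

We outline the proof of Theorem~\ref{thm:lower}, which is given in full in Appendix~\ref{app:lower}. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}.

\subsection{Nested groups of nodes}

Choose random sets $[J]=T_1\supseteq T_2\supseteq\dots\supseteq T_{r+1}$, each smaller than the previous one by a factor $\rho\approx J^{1/r}$. Up to scaling and rounding, node $j$ receives
\[
[A_j\ b_j]=\sum_{t:\,j\in T_t}\beta^{t-1}G_{j,t}H_t .
\]
Here $H_t$ is a random matrix with $n=d/(r+1)$ rows that is common to all of $T_t$, the $G_{j,t}$ are independent Gaussian matrices, and $\beta$ is small. The solution depends on $H_{r+1}$, which only the nodes of $T_{r+1}$ observe.

A node of $T_{t+1}$ differs from the other nodes of $T_t$ by a small perturbation. We show that this perturbation cannot be detected until the nodes of $T_t$ have together sent about $B\approx n^2L/r^2$ bits. Up to and including the round in which that happens, $T_{t+1}$ behaves like a random subset of $T_t$, and so it uses at most a $1/\rho$ fraction of the budget on average. If the budget is well below $\rho B/r$, the protocol advances by at most one group per round. After $r$ rounds, it has heard too little from $T_{r+1}$.

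\subsection{Small perturbations of a Gaussian system are invisible}

The main step is Proposition~\ref{prop:core}. Node $j$ holds a Gaussian matrix $G_j$ and a finely rounded copy of $G_jx+e_j$. We show that short transcripts have almost the same probabilities for small $e$ as for $e=0$. Any proof must use the number of rounds, because gradient descent would eventually detect $e$.

First, whenever a node has disclosed too much about a linear combination of its rows, we make that combination public. Each such row is paid for by many bits, so at most $n/2$ rows become public. The remaining rows have bounded densities.

Second, we expand each node's likelihood in a finite Fourier series. By near-orthogonality of characters, the high frequencies are negligible unless $x$ is close to a point of a short list. Away from the lists, the likelihood is close to a low-degree polynomial along any short segment that respects the public rows. Markov's inequality then shows that it hardly changes under a small shift.

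Third, a posterior that is nearly invariant under small shifts in $n/2$ directions cannot concentrate near a short list. Thus $x$ also avoids the lists of the next round, at a slightly finer scale. This closes an induction over the rounds. At the end, we shift $x$ so as to cancel $e$ on the public rows.

\section{Conclusion}

Localized sketching achieves the optimal tradeoff between rounds and communication for distributed regression, among all protocols and without incoherence. The price of using only $r$ rounds is a factor $J^{1/r}$. We have not determined the best polynomial dependence on $r$, or the joint dependence on $r$ and $\epsilon$. Our lower bound also needs entries of order $r^2\log(dJ)$ bits, and it is open whether shorter entries suffice when $r$ grows.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{A Gaussian system with rounded labels}

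A \emph{$W$-channel} assigns to each $z\in\R^m$ a probability distribution $\kappa(\cdot,z)$ on a set $Y$ with $|Y|\le W$, such that
\[
\kappa(y,z)\ge W^{-2},\qquad
\kappa(y,z)=\sum_{\xi\in\Xi}a_{y,\xi}\exp(i\xi^Tz),\qquad |\Xi|\le W,\quad |a_{y,\xi}|\le1,
\]
for some set of frequencies $\Xi\subset\R^m$. Scaling or translating $z$ gives another $W$-channel.

Fix positive integers $K,m,n,r$ and real numbers $\Lambda,W$ with
\begin{equation}\label{eq:params}
\Lambda\ge(10Knr)^4,\qquad \Lambda^{10m}\le W\le\Lambda^{n/(30r)}.
\end{equation}
In particular $m\le n$. Put
\begin{equation}\label{eq:Beta}
B=\tfrac18n^2\log_2\Lambda,\qquad \eta=\Lambda^{-50r}.
\end{equation}
Fix $W$-channels $\kappa_1,\dots,\kappa_K$, with label sets $Y_j$ and frequency sets $\Xi_j$. For a fixed $e=(e_1,\dots,e_K)$ with $e_j\in\R^m$, let $\PP_e$ be the law of the following experiment. The vector $x\in\R^n$ and the matrices $G_1,\dots,G_K\in\R^{m\times n}$ have independent standard Gaussian entries. Given these, the labels $y_j\sim\kappa_j(\cdot,G_jx+e_j)$ are independent. Node $j$ knows $G_j$, and all labels are public. The nodes run a deterministic protocol with at most $r$ rounds. The \emph{transcript} consists of the labels and the messages. It is \emph{short} if the messages have total length at most $B$.

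\begin{proposition}\label{prop:core}
\leavevmode
\begin{enumerate}
\item[(a)] If $\norm{e_j}\le\eta$ for all $j$, then $|\PP_e(\cT)-\PP_0(\cT)|\le\Lambda^{-1/2}$ for every set $\cT$ of short transcripts.
\item[(b)] For every function $\hat x$ of the transcript,
$\PP_0(\text{the transcript is short and }\norm{\hat x-x}\le\eta)\le\Lambda^{-1/2}$.
\end{enumerate}
\end{proposition}

Sections~\ref{sec:reveal}--\ref{sec:induct} prove the proposition. Sections~\ref{sec:instance} and~\ref{sec:finish} deduce the theorem.

\subsection{Revealing rows}\label{sec:reveal}

For a subspace $V\subseteq\R^m$, let $P_V$ be the orthogonal projector onto $V$. For a Borel set $F\subseteq\R^{m\times n}$, define
\[
\gamma(F\mid V)(G)=\PP\big(P_VG+P_{V^\perp}G'\in F\big),
\]
where $G$ is fixed and $G'$ is standard Gaussian. We omit the argument when it is the node's actual matrix. We write $V+c$ for the span of $V$ and a vector $c$.

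For each node $j$ and subspace $V$, fix an ordered list $\cC_j(V)$ of unit vectors in $V^\perp$. It consists of the normalized nonzero vectors $P_{V^\perp}\xi$ with $\xi\in\Xi_j$, together with a $\Lambda^{-8}$-net of the unit sphere of $V^\perp$. The net can be taken to have at most $(3\Lambda^8)^m\le W-1$ points, so $|\cC_j(V)|\le2W-1$.

For the analysis, we add free announcements to the protocol. They do not affect the messages. Node $j$ keeps a subspace $V_j$, initially $\{0\}$. Let $F_j$ be the set of matrices that would have produced all of its messages and announcements so far, given the labels and the other nodes' messages. After each of its messages, including empty ones, node $j$ repeats the following.
\begin{quote}
If some $c\in\cC_j(V_j)$ satisfies $\gamma(F_j\mid V_j+c)>\Lambda^n\gamma(F_j\mid V_j)$, announce the first such $c$, \emph{reveal the row} $G_j^Tc$, and replace $V_j$ by $V_j+c$. Otherwise, announce ``stop'' and end the repetition.
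\end{quote}
The set $F_j$ is updated after every announcement. The vectors announced by one node are orthonormal, so there are at most $m$ of them.

A \emph{step} is one message or one announcement. Within a round, we list the steps node by node. The \emph{record} $\Omega$ at a given step consists of the labels and of all messages, announcements and revealed rows so far. Let $\Omega_t$ be the record at the end of round $t$, so that $\Omega_0$ consists of the labels alone. A second subscript $t$ on other objects also refers to the end of round $t$.

Let $\QQ$ be the law under which the $G_j$ are standard Gaussian, the labels are uniform, and all of them are independent. Given $x$, the law of the matrices and labels under $\PP_e$ has density $\prod_j|Y_j|\kappa_j(y_j,G_jx+e_j)$ with respect to $\QQ$. Apart from the revealed rows, the record takes countably many values. Each value fixes the labels, the spaces $V_j$ and a product event $\{G_j\in F_j\text{ for all }j\}$. Under $\QQ$, the $G_j$ are therefore independent given the record. The conditional law $\nu_j$ of $G_j$ is the law of $P_{V_j}G_j+P_{V_j^\perp}G'$ conditioned to lie in $F_j$, with the first term held fixed. The conditioning event almost surely has positive probability.

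This has two consequences. Write $\phi$ for the standard Gaussian density on $\R^n$. With respect to $\QQ(d\Omega)\,dx$, the pair $(\Omega,x)$ has density
\begin{equation}\label{eq:density}
p_e(\Omega,x)=\phi(x)\prod_j|Y_j|\,h_j(x,e_j),\qquad
h_j(x,e_j)=\E_{G\sim\nu_j}\kappa_j(y_j,Gx+e_j)\ge W^{-2}
\end{equation}
under $\PP_e$. Moreover, since $\kappa_j\le1$,
\begin{equation}\label{eq:dom}
\text{given $(\Omega,x)$, the $G_j$ are independent, and the law of $G_j$ is at most $W^2\nu_j$.}
\end{equation}

Consider a step that changes a node's pair $(F,V)$ to $(F',V')$. Let $\ell$ be the length of the message, or $\ell=0$ for an announcement. Call the step \emph{typical} if
\[
\gamma(F'\mid V')\ge W^{-5}4^{-\ell}\,\gamma(F\mid V').
\]
Call $\nu_j$ \emph{spread} if, for every $c\in\cC_j(V_j)$, the vector $G^Tc$ with $G\sim\nu_j$ has density at most $\Lambda^{2n}\phi$. Let $\cG_t$ be the event that $\norm x\le\Lambda$ and that, through round $t$, all steps are typical and at most $B$ bits are sent.

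\begin{lemma}\label{lem:reveal}
\leavevmode
\begin{enumerate}
\item[(i)] Under $\PP_0$, the probability that the transcript is short but $\cG_r$ fails is at most $2/\Lambda$.
\item[(ii)] On $\cG_t$, every $\nu_{j,t}$ is spread.
\item[(iii)] On $\cG_t$, at most $n/2$ rows are revealed through round $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on the record before a step of node $j$. For a given outcome of the step, the ratio $\gamma(F'\mid V')/\gamma(F\mid V')$ is the $\nu_j$-probability of that outcome given $P_{V'}G$. So the $\nu_j$-probability that this outcome occurs and is not typical is at most $W^{-5}4^{-\ell}$. The sum of $4^{-\ell}$ over all binary strings is $2$, and there are at most $2W$ possible announcements. By \eqref{eq:dom}, the step fails to be typical with probability at most $2W^{-2}$. There are at most $K(2r+m)$ steps, so some step fails with probability at most $1/\Lambda$. Finally, $\PP_0(\norm x>\Lambda)\le n/\Lambda^2\le1/\Lambda$.

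(ii) For $t=0$, the law $\nu_{j,0}$ is standard Gaussian. For $t\ge1$, the node's last step is a typical ``stop'', which changes $(F,V)$ to $(F',V)$. The density of $G^Tc$ relative to $\phi$ is $\gamma(F'\mid V+c)/\gamma(F'\mid V)$, viewed as a function of $G^Tc$ with $P_VG$ fixed. Wherever the numerator is positive, some matrix in $F'$ has these values of $P_VG$ and $G^Tc$. That matrix also announces ``stop''. Hence
\[
\gamma(F'\mid V+c)\le\gamma(F\mid V+c)\le\Lambda^n\gamma(F\mid V)\le\Lambda^nW^5\gamma(F'\mid V),
\]
and $W^5\le\Lambda^n$.

(iii) Suppose that node $j$ has sent $\ell_j$ bits and revealed $k_j\ge1$ rows. The quantity $\gamma(F_j\mid V_j)$ starts at $1$ and never exceeds $1$. A typical message or ``stop'' multiplies it by at least $W^{-5}4^{-\ell}$. A typical step that reveals a row multiplies it by at least $W^{-5}\Lambda^n$. Since $W^{15r}\le\Lambda^{n/2}$,
\[
1\ge4^{-\ell_j}W^{-10r-5k_j}\Lambda^{nk_j}\ge4^{-\ell_j}\Lambda^{nk_j/2}.
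\]
Summing over the nodes gives $\sum_jk_j\le4B/(n\log_2\Lambda)=n/2$.
\end{proof}

We also need the revealed rows to be well conditioned. Let $\cI$ be the event that, for every $t$, each row revealed in round $t$ has norm at most $\Lambda$ and is at distance at least $\Lambda^{-7}$ from the span of all other rows revealed through round $t$.

\begin{lemma}\label{lem:indep}
We have $\PP_0(\cG_r\setminus\cI)\le1/\Lambda$. If $\norm{e_j}\le\eta$ for all $j$, there is a measurable function $\Delta=\Delta(\Omega_r)\in\R^n$ such that, on $\cG_r\cap\cI$,
\[
\norm\Delta\le\Lambda^{9r}\eta,\qquad P_{V_{j,r}}(G_j\Delta+e_j)=0\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Fix $j$ and $t\ge1$. Let $E$ be the span of all rows revealed before round $t$ and of the rows revealed in round $t$ by nodes other than $j$. Messages within a round are simultaneous, so $E$ is a function of $\Omega_{t-1}$ and $(G_i)_{i\ne j}$. By \eqref{eq:dom}, the law of $G_j$ given $(\Omega_{t-1},x,E)$ is at most $W^2\nu_{j,t-1}$.

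Suppose that $\cG_{t-1}$ holds and $\dim E\le n/2$. Both are true on $\cG_r$. A standard Gaussian vector is within $\Lambda^{-6}$ of $E$ with probability at most $\Lambda^{-3n}$. Since $\nu_{j,t-1}$ is spread, the probability that $G_j^Tc$ is within $\Lambda^{-6}$ of $E$ for some $c$ in the net of $V_{j,t-1}^\perp$ is at most $W^3\Lambda^{2n}\Lambda^{-3n}\le1/W$. Also, $\PP_0(\norm{G_j}>\Lambda)\le mn/\Lambda^2$. Over all $j$ and $t$, these probabilities add up to at most $1/\Lambda$.

Outside these events, $G_j^Tc$ is at distance at least $\Lambda^{-6}-\Lambda^{-7}\ge\Lambda^{-7}$ from $E$ for every unit vector $c\in V_{j,t-1}^\perp$. Take a row revealed by $j$ in round $t$, and subtract any combination of the other rows revealed by $j$ in that round. The result is $G_j^Tc'$ with $c'\in V_{j,t-1}^\perp$ and $\norm{c'}\ge1$. Thus $\cI$ holds.

For the second claim, we need $a^T\Delta=-c^Te_j$ for every revealed row $a=G_j^Tc$. On $\cI$, a row $a$ revealed in round $t$ has a dual vector $a^*$ of norm at most $\Lambda^7$. This vector satisfies $a^Ta^*=1$ and is orthogonal to all other rows revealed through round $t$. Take the dual vector of least norm. Put $\Delta_0=0$ and
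\[
\Delta_t=\Delta_{t-1}-\sum_{a=G_j^Tc\ \text{revealed in round }t}(c^Te_j+a^T\Delta_{t-1})\,a^*.
\]
Then $\Delta_t$ satisfies the equations of the first $t$ rounds, and $\norm{\Delta_t}\le\Lambda^9\max(\eta,\norm{\Delta_{t-1}})$. Take $\Delta=\Delta_r$.
\end{proof}

\subsection{High frequencies and small shifts}

\begin{lemma}\label{lem:list}
Let $g\in\R^n$ have density at most $\Lambda^{2n}\phi$. Then the set $\{v:|\E\exp(ig^Tv)|>\Lambda^{-n}\}$ is covered by at most $2\Lambda^{4n}$ balls of radius $\Lambda$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_M$ be points of the set with pairwise distances at least $\Lambda$. For suitable complex numbers $\omega_k$ of modulus one, the Cauchy--Schwarz inequality gives
\[
M^2\Lambda^{-2n}\le\E\Big|\sum_k\omega_k\exp(ig^Tv_k)\Big|^2
\le\Lambda^{2n}\big(M+M^2\exp(-\Lambda^2/2)\big).
\]
Since $\exp(-\Lambda^2/2)\le\Lambda^{-4n}/2$, we get $M\le2\Lambda^{4n}$. A maximal such family gives the cover.
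\end{proof}

Define the scales $\theta_t=\Lambda^{-21t-6}$. Fix $j$ and $t$, and write $\xi_\perp$ for the projection of $\xi\in\Xi_j$ onto $V_{j,t}^\perp$. Call $\xi$ \emph{high} if $\norm{\xi_\perp}>2\Lambda/\theta_t$, and \emph{low} otherwise. Let $\cR_{j,t}$ be the set of pairs $(\Omega_t,x)$ for which $\nu_{j,t}$ is spread and
\[
\big|\E_{G\sim\nu_{j,t}}\exp(i\xi^TGx')\big|>\Lambda^{-n}
\quad\text{for some high $\xi$ and some $x'$ with $\norm{x'-x}\le\theta_t/2$.}
\]
Under $\nu_{j,t}$, the row $(\xi-\xi_\perp)^TG$ is constant, so it contributes only a phase. The vector $c=\xi_\perp/\norm{\xi_\perp}$ belongs to $\cC_j(V_{j,t})$. We can therefore apply Lemma~\ref{lem:list} with $g=G^Tc$ and $v=\norm{\xi_\perp}x'$. There are at most $W$ frequencies and $2W\le\Lambda^n$, so
\begin{equation}\label{eq:cover}
\text{for each $\Omega_t$, the set $\{x:(\Omega_t,x)\in\cR_{j,t}\}$ is covered by at most $\Lambda^{5n}$ balls of radius $\theta_t$.}
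\end{equation}
Put $\cS_t=\cG_t\setminus\bigcup_j\cR_{j,t}$. Integrals over sets of pairs $(\Omega_t,x)$ are taken with respect to $\QQ(d\Omega_t)\,dx$.

\begin{lemma}\label{lem:shift}
Let $\cS\subseteq\cS_t$ be measurable, let $e$ be fixed, and let $\Delta=\Delta(\Omega_t)$ be measurable. Suppose that on $\cS$, for all $j$,
\[
\norm\Delta,\ \norm{e_j}\le\Lambda^{-7}\theta_t,\qquad P_{V_{j,t}}(G_j\Delta+e_j)=0.
\]
Then $\int_{\cS}|p_e(\Omega_t,x+\Delta)-p_0(\Omega_t,x)|\le1/\Lambda$.
\end{lemma}

\begin{proof}
Fix $(\Omega_t,x)\in\cS$ and let $u\in[0,\Lambda^2]$. We approximate
\[
h_j(x+u\Delta,ue_j)=\sum_{\xi\in\Xi_j}a_{y_j,\xi}\,
\E_{G\sim\nu_{j,t}}\big[\exp(i\xi^TGx)\exp(iuZ_\xi)\big],\qquad Z_\xi=\xi^T(G\Delta+e_j),
\]
by a polynomial in $u$. Since $\norm{u\Delta}\le\theta_t/2$ and $(\Omega_t,x)\notin\cR_{j,t}$, each high term has modulus at most $\Lambda^{-n}$. We drop these terms.

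Now let $\xi$ be low. By hypothesis, $Z_\xi=\xi_\perp^T(G\Delta+e_j)$ almost surely under $\nu_{j,t}$. Hence $|uZ_\xi|\le2\Lambda^{-4}(|g|+1)$, where $g=\xi_\perp^TG\Delta/(\norm{\xi_\perp}\norm\Delta)$, and $g=0$ if the denominator vanishes. Since $\nu_{j,t}$ is spread, $\E\exp(|g|+1)\le9\Lambda^{2n}$. Replace $\exp(iuZ_\xi)$ by its Taylor polynomial of degree $n-1$. The error is at most
\[
\frac{\E|uZ_\xi|^n}{n!}\le(2\Lambda^{-4})^n\,\E\exp(|g|+1)\le\Lambda^{-n}.
\]
Taking real parts, we obtain a real polynomial of degree less than $n$ that is within $W\Lambda^{-n}$ of $h_j(x+u\Delta,ue_j)$ on $[0,\Lambda^2]$. Because $h_j\ge W^{-2}$, the relative error is at most $W^3\Lambda^{-n}\le1/W$.

Next, $\norm x\le\Lambda$ and $\norm{u\Delta}\le\Lambda^{-11}$, so $\phi(x)/\phi(x+u\Delta)$ is within $3\Lambda^{-10}$ of $1$. Write $\psi_u=p_{ue}(\Omega_t,x+u\Delta)$. Multiplying the approximations in \eqref{eq:density} gives a polynomial $\pi_u$ in $u$, of degree at most $Kn$ and with coefficients measurable in $(\Omega_t,x)$, such that
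\[
|\pi_u-\psi_u|\le\Lambda^{-8}\psi_u\qquad\text{on $\cS$, for all $u\in[0,\Lambda^2]$.}
\]
The shift $\Delta$ depends only on $\Omega_t$, and $p_{ue}$ is a probability density. Translating $x$ for each $\Omega_t$ therefore gives $\int_\cS\psi_u\le1$. Hence $\int_\cS|\pi_u|\le2$.

The function $\Pi(u)=\int_\cS\operatorname{sign}(\pi_1-\pi_0)\,\pi_u$ is a polynomial of degree at most $Kn$, by Lagrange interpolation, and $|\Pi|\le2$ on $[0,\Lambda^2]$. Markov's inequality states that a polynomial of degree $k$ bounded by $M$ on an interval of length $l$ has derivative bounded by $2k^2M/l$ there. Thus
\[
\int_\cS|\psi_1-\psi_0|\le\Pi(1)-\Pi(0)+2\Lambda^{-8}\le\frac{4(Kn)^2}{\Lambda^2}+2\Lambda^{-8}\le\frac1\Lambda.\qedhere
\]
\end{proof}

\subsection{Induction over the rounds}\label{sec:induct}

\begin{lemma}\label{lem:flat}
For $0\le t\le r$, there is a set $\cF_t\subseteq\cS_t$ of pairs $(\Omega_t,x)$ with $\PP_0(\cG_t\setminus\cF_t)\le3(t+1)/\Lambda$ such that
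\begin{equation}\label{eq:flat}
\PP_0\big(\cF_t\text{ and }\norm{x-z}\le\theta_{t+1}\ \big|\ \Omega_t\big)\le\Lambda^{-6n}\qquad\text{for all }z\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reveal}(iii), we need only consider records with at most $n/2$ revealed rows. For such a record, use Gram--Schmidt to choose a matrix $O(\Omega_t)$ with $\lceil n/2\rceil$ orthonormal columns that are orthogonal to all revealed rows. Let $w$ be uniform in the ball of radius $\Lambda^{-7}\theta_t$ in $\R^{\lceil n/2\rceil}$. Define
\[
\bar p(\Omega_t,x)=\E_w\,p_0\big(\Omega_t,x+O(\Omega_t)w\big),\qquad
\cF_t=\cS_t\cap\{p_0\le2\bar p\}.
\]
Apply Lemma~\ref{lem:shift} with $e=0$ for each $w$, and average over $w$. This gives $\int_{\cS_t}|\bar p-p_0|\le1/\Lambda$. On $\cS_t\setminus\cF_t$ we have $p_0\le2(p_0-\bar p)$, so
\begin{equation}\label{eq:SF}
\PP_0(\cS_t\setminus\cF_t)\le2/\Lambda .
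\end{equation}
Since $\theta_{t+1}=\Lambda^{-14}\cdot\Lambda^{-7}\theta_t$, the vector $O(\Omega_t)w$ lies in any given ball of radius $\theta_{t+1}$ with probability at most $\Lambda^{-7n}$. Therefore
\[
\int_{\norm{x-z}\le\theta_{t+1}}2\bar p(\Omega_t,x)\,dx\le2\Lambda^{-7n}\int_{\R^n}p_0(\Omega_t,x)\,dx .
\]
This proves \eqref{eq:flat}.

It remains to bound the probability of $\cR_{j,t}$. For $t=0$, the set in \eqref{eq:cover} does not depend on the labels. Its Gaussian measure is at most $\Lambda^{5n}\theta_0^n=\Lambda^{-n}\le1/W$.

For $t\ge1$, the set in \eqref{eq:cover} is determined by $\Omega_{t-1}$ and $G_j$, again because messages within a round are simultaneous. By \eqref{eq:dom}, the joint law of $(x,G_j)$ given $\Omega_{t-1}$ is at most $W^2$ times the product of the posterior of $x$ and $\nu_{j,t-1}$. Under this product law we may fix $G_j$ first and then apply \eqref{eq:flat}, at time $t-1$, to each ball of the cover. Hence
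\[
\PP_0(\cF_{t-1}\cap\cR_{j,t})\le W^2\Lambda^{5n}\Lambda^{-6n}\le1/W .
\]
Using $\cG_t\subseteq\cG_{t-1}$ and \eqref{eq:SF}, we conclude that
\[
\PP_0(\cG_t\setminus\cF_t)\le\PP_0(\cG_{t-1}\setminus\cF_{t-1})+K/W+2/\Lambda,
\]
where the first term is absent for $t=0$. Since $K/W\le1/\Lambda$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
By Lemmas~\ref{lem:reveal} and~\ref{lem:flat}, the $\PP_0$-probability that the transcript is short but $\cF_r$ fails is at most $(3r+5)/\Lambda$. The transcript is a function of $\Omega_r$, and $\eta\le\theta_{r+1}$. So \eqref{eq:flat} gives (b).

For (a), let $\cS$ be the part of $\cS_r\cap\cI$ on which the transcript lies in $\cT$. Take $\Delta$ from Lemma~\ref{lem:indep}. Since $\Lambda^{9r}\eta\le\Lambda^{-7}\theta_r$, Lemma~\ref{lem:shift} applies. Translating $x$ does not change the record, and hence
\[
\PP_e(\cT)\ge\int_\cS p_e(\Omega_r,x+\Delta)\ge\PP_0(\cS)-\frac1\Lambda
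\ge\PP_0(\cT)-\frac{3r+7}{\Lambda}\ge\PP_0(\cT)-\Lambda^{-1/2}.
\]
For the reverse inequality, apply this bound to the channels $\kappa_j(\cdot,z+e_j)$ and the perturbation $-e$.
\end{proof}

\subsection{The hard distribution}\label{sec:instance}

We return to Theorem~\ref{thm:lower}. By padding with zero columns, we may assume that $d=(r+1)n$ for an integer $n$. This changes $d$ by a factor of at most two. Set
\[
q=2^L,\qquad \Lambda=q^{1/(300r^2)},\qquad m=\Big\lfloor\frac{n}{18000\,r^3}\Big\rfloor,\qquad W=(2q)^m,\qquad \beta=\Lambda^{-51r},\qquad \alpha=\frac q{4\Lambda}.
\]
If the constant $C$ in the theorem is large enough, then $m\ge1$ and $\Lambda\ge(10Jd)^4$. Also $\Lambda^{10m}\le W\le\Lambda^{600r^2m}\le\Lambda^{n/(30r)}$. So \eqref{eq:params} holds for every $K\le J$. Define $B$ and $\eta$ by \eqref{eq:Beta}. Each node will hold $m$ rows, padded with zero rows.

\medskip\noindent
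\textbf{Rounding:} For $z\in\R$ and $y\in\{-q/2,\dots,q/2-1\}$, consider the Fej\'er weights
\[
k(y,z)=\Big|\frac1q\sum_{a=0}^{q-1}\exp\big(2\pi ia(z-y)/q\big)\Big|^2 .
\]
By Parseval's identity, $\sum_yk(y,z)=1$. As a function of $z$, each weight is a trigonometric polynomial with $2q-1$ frequencies and coefficients of modulus at most $1$. We round a vector $z\in\R^m$ as follows. With probability $1-1/W$, draw its coordinates independently from $k(\cdot,z_1),\dots,k(\cdot,z_m)$. With probability $1/W$, draw them independently and uniformly. This rule is a $W$-channel.

Summing the geometric series gives $k(y,z)\le1/(4\delta^2)$, where $\delta$ is the distance from $z-y$ to $q\mathbb Z$. For a scalar $z$ with $|z|\le q/4$, it follows that
\begin{equation}\label{eq:tail}
\sum_{y:\,|y-z|>\Lambda}k(y,z)\le2\sum_{a\ge0}\frac1{4(\Lambda+a)^2}\le\frac1\Lambda .
\end{equation}

\medskip\noindent
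\textbf{Groups:} Let $K_*=\lceil4d/m\rceil=O(r^4)$ and $\rho=\lfloor(J/K_*)^{1/r}\rfloor$. The assumption on $J$ gives $J\ge K_*$. Since $K_*^{1/r}=O(1)$, we have $\rho\ge cJ^{1/r}$. Let $T_1=[J]$. For $t=1,\dots,r$, let $T_{t+1}$ be a uniformly random subset of $T_t$ of size $K_*\rho^{r-t}$. Then $|T_{t+1}|\le|T_t|/\rho$ and $|T_{r+1}|=K_*$.

\medskip\noindent
\textbf{Data:} For $1\le t\le r+1$ and $j\in[J]$, take independent standard Gaussian matrices $X_t\in\R^{n\times(d+1-tn)}$ and $G_{j,t}\in\R^{m\times n}$. Put
\begin{equation}\label{eq:instance}
H_t=\begin{bmatrix}0_{n\times(t-1)n}&I_n&X_t\end{bmatrix},\qquad
Z_j=\sum_{t:\,j\in T_t}\beta^{t-1}G_{j,t}H_t .
\end{equation}
The input $[A_j\ b_j]$ is obtained by rounding the columns of $\alpha Z_j$, independently across columns and nodes. It is always an $L$-bit input. Let $\mu$ be the law of this experiment. Note that $X_{r+1}$ is a vector in $\R^n$.

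With probability at least $1-1/\Lambda$, all the Gaussian entries are at most $\Lambda^{1/4}$ in absolute value. In that case the entries of $G_{j,t}H_t$ are at most $n\Lambda^{1/2}$ in absolute value.

\begin{lemma}\label{lem:decode}
With probability at least $0.99$, every $\hat x$ with $f(\hat x)\le2^{L/2}f(x_*)$ has its last block of $n$ coordinates within distance $\eta$ of $X_{r+1}$.
\end{lemma}

\begin{proof}
Assume the bound on the Gaussian entries. Stack the $Z_j$ into a matrix $Z$. The entries of $\alpha Z$ are at most $q/4$ in absolute value, and there are at most $\Lambda^{1/2}$ of them. By \eqref{eq:tail}, with probability at least $1-2\Lambda^{-1/2}$ we have $[A\ b]=\alpha Z+R$ with $\norm R\le\Lambda^2$.

Stack the $H_t$ into a matrix $[H\ h]$ with $H\in\R^{d\times d}$. Then $(H-I)^{r+1}=0$, and both $\norm{H-I}$ and $\norm h$ are at most $\Lambda/2$. Hence $\norm{H^{-1}}\le\Lambda^r$. The vector $x_0=H^{-1}h$ has last block $X_{r+1}$. The vector $(x_0,-1)$ lies in the kernel of $Z$ and has norm at most $\Lambda^{r+1}$. Thus
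\[
f(x_*)\le f(x_0)\le(\Lambda^4+\lambda)\Lambda^{2r+2}\le2\sqrt q\,\Lambda^{2r+6}.
\]
It follows that $\norm{A(\hat x-x_0)}\le\sqrt{f(\hat x)}+\sqrt{f(x_0)}\le\sqrt q\,\Lambda^{r+4}$.

Restrict $Z$ to the rows of the nodes in $T_{r+1}$ and to the first $d$ columns. The result is
\[
G\operatorname{diag}(I_n,\beta I_n,\dots,\beta^rI_n)\,H,
\]
where $G$ is a standard Gaussian matrix with $d$ columns and at least $4d$ rows. For such a matrix, $\sigma_{\min}(G)\ge\sqrt d-s$ with probability at least $1-\exp(-s^2/2)$ \cite{ds}. Since $d$ is large, $\sigma_{\min}(G)\ge1$ with probability at least $0.999$. Then
\[
\sigma_{\min}(A)\ge\alpha\beta^r\Lambda^{-r}-\Lambda^2\ge q\,\Lambda^{-51r^2-r-2}.
\]
As $\sqrt q=\Lambda^{150r^2}$, we get $\norm{\hat x-x_0}\le\Lambda^{-99r^2+2r+6}\le\eta$.
\end{proof}

\subsection{One group per round}\label{sec:finish}

Suppose that a protocol as in Theorem~\ref{thm:lower} has cost at most $\rho B/(200r)$. By fixing its randomness, we obtain a deterministic protocol with the same cost bound that succeeds with $\mu$-probability at least $1/10$.

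For $0\le t\le r$, let $E_t$ be the event that the nodes of $T_{t+1}$ send at most $B/2$ bits in total during the first $t$ rounds. The event $E_0$ always holds. Let $\mu_t$ be the experiment in which all terms of level greater than $t$ are deleted from $Z_j$ in \eqref{eq:instance}. The sets $T_1,\dots,T_{r+1}$ are still drawn as before.

\begin{lemma}\label{lem:hybrid}
Let $1\le t\le r$, and let $E$ be either $E_{t-1}$ or $E_{t-1}\cap E_t$. Then $|\mu(E)-\mu_t(E)|\le2d\Lambda^{-1/2}$.
\end{lemma}

\begin{proof}
The deleted part of $Z_j$ is $\beta^{t-1}\Phi_j$, where
\[
\Phi_j=\sum_{s>t:\,j\in T_s}\beta^{s-t}G_{j,s}H_s .
\]
This matrix vanishes for $j\notin T_t$, and it is supported on the columns occupied by $X_t$. Condition on the groups and on all variables of level greater than $t$. Except with probability $1/\Lambda$, every column of every $\Phi_j$ has norm at most $\beta\sqrt m\,d\Lambda^{1/2}\le\beta\Lambda\le\eta$. Assume this bound. We pass from $\mu_t$ to $\mu$ by restoring the deleted parts one column at a time, at all nodes together. There are at most $d$ such columns. It suffices to show that each one changes the probability of $E$ by at most $\Lambda^{-1/2}$.

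Fix one column. Let $x\in\R^n$ be the corresponding column of $X_t$, and let $e_j$ be the corresponding column of $\Phi_j$. Realize each rounding by an independent random seed. Condition on everything except $x$, the matrices $G_j:=G_{j,t}$ for $j\in T_t$, and the seeds of this column at the nodes of $T_t$.

The inputs of the nodes outside $T_t$ are now fixed, so their messages are known functions of earlier messages. At a node $j\in T_t$, every other column is a fixed function of $G_j$. The chosen column is the rounding of
\[
z_j+\alpha\beta^{t-1}G_jx\quad\text{before the change},\qquad
z_j+\alpha\beta^{t-1}(G_jx+e_j)\quad\text{after it},
\]
where $z_j$ is a fixed vector. This is the setting of Proposition~\ref{prop:core}, with the nodes of $T_t$ as participants and the chosen column as the label.

For $E=E_{t-1}$, let the participants simulate the first $t-1$ rounds. For $E=E_{t-1}\cap E_t$, add one more round in which only the nodes of $T_{t+1}$ send their messages. In both cases $E$ is a set of short transcripts of the simulation. Proposition~\ref{prop:core}(a) gives the required bound.
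\end{proof}

Under $\mu_t$, given $T_t$, the set $T_{t+1}$ is a uniformly random subset of $T_t$ that is independent of the input. The expected number of bits sent by its nodes is therefore at most $1/\rho$ times the cost, which is at most $B/(200r)$. Hence $\mu_t(E_t)\ge1-1/(100r)$. Two applications of Lemma~\ref{lem:hybrid} now give
\[
\mu(E_t)\ge\mu_t(E_{t-1}\cap E_t)-2d\Lambda^{-1/2}\ge\mu(E_{t-1})-\frac1{100r}-4d\Lambda^{-1/2}.
\]
Since $\Lambda^{1/2}\ge(10Jd)^2$, it follows that $\mu(E_r)\ge0.98$.

Finally, use the same conditioning and simulation at level $r+1$, with $x=X_{r+1}$, with the nodes of $T_{r+1}$ as participants, and with all $r$ rounds. On $E_r$ the transcript is short, and it determines the output. By Proposition~\ref{prop:core}(b), the probability that $E_r$ holds and the last block of the output is within $\eta$ of $X_{r+1}$ is at most $\Lambda^{-1/2}$. By Lemma~\ref{lem:decode}, the protocol succeeds with probability at most $0.02+0.01+\Lambda^{-1/2}<1/10$. This is a contradiction. The cost must therefore exceed
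\[
\frac{\rho B}{200r}=\frac{\rho\,n^2L}{480000\,r^3}\ge\frac c{r^5}\,d^2LJ^{1/r},
\]
which proves Theorem~\ref{thm:lower}. \qed

\section{Algorithm for choosing the block sizes and proof of Theorem \ref{thm:upper}}\label{app:upper}

We use three standard facts.
\begin{enumerate}
\item[(F1)] Let $U$ be fixed and let $S$ be a sign sketch of size $M$. With probability at least $1-2\exp(-cM)$,
\[
\norm{U^TS^TSU-U^TU}\le\tfrac14\norm U^2+C\norm U_F^2/M .
\]
This is the stable rank bound for sub-Gaussian sketches \cite{cnw,lmpv}.
\item[(F2)] Let the matrices $Y_j$ be fixed and let the $S_j$ be independent sign sketches of size $M$. With probability at least $1-2\exp(-cM)$, the sum $\sum_j\norm{S_jY_j}_F^2$ is within a factor of two of $\sum_j\norm{Y_j}_F^2$. This is the Hanson--Wright inequality \cite{rv} for a positive semidefinite form whose norm is at most $1/M$ times its trace.
\item[(F3)] Let $Y_i$ be independent, centered, symmetric $d\times d$ matrices with $\lambda_{\max}(Y_i)\le R$ and $\norm{\sum_i\E Y_i^2}\le v$. Then $\PP(\lambda_{\max}(\sum_iY_i)\ge s)\le d\exp(-s^2/(2v+2Rs/3))$ for $s>0$ \cite{tropp}.
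\end{enumerate}

If $\lambda=0$, we restrict to the row space of $A$. We may thus assume that $\Sigma=A^TA+\lambda I$ is invertible. Put
\[
U_j=A_j\Sigma^{-1/2},\qquad \Gamma=\lambda\Sigma^{-1},\qquad P_j=U_j^TS_j^TS_jU_j .
\]
Then $\sum_jU_j^TU_j+\Gamma=I$ and $\norm{U_j}_F^2=\tau_j$. The first lemma is a version of the sketched score estimate of \cite{ghadiri}.

\begin{lemma}\label{lem:scores}
Let each node $j$ in a set $\mathcal A$ send $\hat A_j=S_jA_j$, with independent sign sketches of size $k$. Let $\hat A$ be the stack of these matrices, and let $\hat\tau_j=\tr(\hat A_j(\hat A^T\hat A+\lambda I)^+\hat A_j^T)$. There is an absolute constant $c_0>0$ such that, with probability at least $1-8J\exp(-ck)$,
\[
\hat\tau_j\ge c_0\min(k,\tau_j)\quad\text{for all }j\in\mathcal A,\qquad \sum_{j\in\mathcal A}\hat\tau_j\le6\,\sd .
\]
\end{lemma}

\begin{proof}
Let $P=\sum_{i\in\mathcal A}P_i+\Gamma$. The range of $P_j$ lies in the range of $P$. So a change of basis gives $\hat\tau_j=\tr(P_jP^+)$, and the Cauchy--Schwarz inequality gives $(\tr P_j)^2\le\hat\tau_j\tr(P_jP)$. Condition on $S_j$ and apply (F2) to the other nodes. This yields
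\[
\sum_{i\in\mathcal A\setminus\{j\}}\tr(P_jP_i)=\sum_{i\in\mathcal A\setminus\{j\}}\norm{S_iU_i(S_jU_j)^T}_F^2\le2\tr P_j .
\]
Hence $\tr(P_jP)\le(\norm{P_j}+3)\tr P_j$. By (F1) and (F2), we also have $\norm{P_j}\le2+C\tau_j/k$ and $\tr P_j\ge\tau_j/2$. Therefore $\hat\tau_j\ge\tau_j/(10+2C\tau_j/k)$, which proves the first claim.

The sum of the $\hat\tau_j$ is the statistical dimension of $\hat A$. For $\lambda=0$, it is at most the rank of $A$. For $\lambda>0$, let $s\le2\,\sd$ be the number of singular values of $A$ above $\sqrt\lambda$. Let $\Pi$ project onto the orthogonal complement of their right singular vectors, so that $\norm{A\Pi}_F^2\le2\lambda\,\sd$. The Eckart--Young theorem and (F2) give
\[
\sum_j\hat\tau_j\le s+\frac1\lambda\sum_{i>s}\sigma_i(\hat A)^2\le s+\frac{\|\hat A\Pi\|_F^2}{\lambda}\le6\,\sd .\qedhere
\]
\end{proof}

The second lemma follows the usual analysis of sketched ridge regression \cite{acw,sdr}.

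\begin{lemma}\label{lem:final}
Let $C_1$ be a sufficiently large absolute constant. Suppose that the blocks of $S_D$ are independent sign sketches, and that each size $M_j\ge1$ satisfies
\[
\text{(i)}\ \ M_j\ge C_1\tau_j\big(\log(2d)+1/\epsilon\big)\qquad\text{or}\qquad
\text{(ii)}\ \ M_j\ge C_1\big(\sd/\epsilon+\log(2J)\big).
\]
Then the solution of \eqref{eq:sketched} with $S=S_D$ satisfies $f(\hat x)\le(1+\epsilon)f(x_*)$ with probability at least $0.995$.
\end{lemma}

\begin{proof}
Assign each node to one type whose condition it satisfies. Over the nodes of type (i), the sum of $U_j^TU_j-P_j$ is a sum of independent terms $Y=(U_j^TU_j-aa^T)/M_j$, where $a=U_j^Ts$ and $s$ is a vector of random signs. We have $\lambda_{\max}(Y)\le\tau_j/M_j$. The bound $\E(s^Tw)^4\le3\norm w^4$ and the Cauchy--Schwarz inequality give $\E Y^2\preceq3\tau_jU_j^TU_j/M_j^2$. So (F3) applies with $R,v\le3/(C_1\log(2d))$. With probability at least $0.999$, the sum is at most $I/8$.

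For a node of type (ii) with $\tau_j>0$, apply (F1) to $U_j(U_j^TU_j+\zeta I)^{-1/2}$ with $\zeta=4C\tau_j/M_j$. The error is at most $1/2$, which means that
\[
P_j\succeq\tfrac12U_j^TU_j-(2C\tau_j/M_j)I .
\]
This holds for all such nodes with probability at least $0.999$, and the subtracted terms add up to at most $(2C/C_1)I\preceq I/8$. Combining the two types, we get $\sum_jP_j+\Gamma\succeq I/4$.

Let $v_j=b_j-A_jx_*$ and $w=\Sigma^{1/2}(\hat x-x_*)$. Then $f(\hat x)-f(x_*)=\norm w^2$. The normal equations of \eqref{eq:ridge} and \eqref{eq:sketched} give
\[
\Big(\sum_jP_j+\Gamma\Big)w=\sum_jU_j^T(S_j^TS_j-I)v_j .
\]
The terms on the right are independent and centered. The expected squared norm of their sum is at most $\sum_j2\tau_j\norm{v_j}^2/M_j\le2\epsilon f(x_*)/C_1$. So with probability at least $0.999$, this squared norm is at most $\epsilon f(x_*)/16$. Then $\norm w^2\le\epsilon f(x_*)$.
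\end{proof}

Take $C_1\ge6/c_0$ sufficiently large, and put
\[
\rho=(J/\epsilon)^{1/r}\ge2,\qquad k_t=\big\lceil C_1\big(D\rho^t/J+\log(2J)\big)\big\rceil .
\]

\begin{quote}
\textbf{Algorithm 1 (localized sketching in $r$ rounds).} All nodes start active. All sketches are drawn independently.
\begin{enumerate}
\item In each round $t=1,\dots,r-1$, every active node sends a sign sketch of size $k_t$. The central agent computes the scores $\hat\tau_j$ of Lemma~\ref{lem:scores} from these sketches, and aborts if their sum exceeds $6D$. Each active node with $\hat\tau_j<c_0k_t$ retires with the estimate $\tilde\tau_j=\hat\tau_j/c_0$.
\item In round $r$, every active node sends a sign sketch of size $k_r$. Every retired node sends one of size $1+\lfloor C_1\tilde\tau_j(\log(2d)+1/\epsilon)\rfloor$.
\item The central agent solves \eqref{eq:sketched} using the sketches of round $r$.
\end{enumerate}
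\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $k_t\ge C_1\log(2J)$ and $r\le J$, the conclusion of Lemma~\ref{lem:scores} holds in all of the first $r-1$ rounds with probability at least $0.995$. In that case the algorithm does not abort, and $\tilde\tau_j\ge\tau_j$ for every retired node. The retired nodes then satisfy condition (i) of Lemma~\ref{lem:final}. The active nodes satisfy condition (ii), because $\rho^r/J=1/\epsilon$. This proves correctness.

It remains to count rows. A node that stays active after round $t$ has $\hat\tau_j\ge c_0k_t$. Unless the algorithm aborts, there are at most $6D/(c_0k_t)\le J/\rho^t$ such nodes. The active nodes therefore send at most
\[
\sum_{t=1}^r\frac{J}{\rho^{t-1}}\,k_t=O(rD\rho+J\log J)
\]
rows. The estimates $\tilde\tau_j$ add up to at most $6rD/c_0$. So the retired nodes send at most $J+O(rD(\log(2d)+1/\epsilon))$ rows in the last round.
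\end{proof}

\begin{thebibliography}{99}
\bibitem{woodruff} D. P. Woodruff. Sketching as a tool for numerical linear algebra. \emph{Found. Trends Theor. Comput. Sci.}, 10, 2014.
\bibitem{acw} H. Avron, K. L. Clarkson and D. P. Woodruff. Sharper bounds for regularized data fitting. \emph{APPROX/RANDOM}, 2017.
\bibitem{sdr} R. S. Srinivasa, M. A. Davenport and J. Romberg. Localized sketching for matrix multiplication and ridge regression. arXiv:2003.09097, 2020.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{STOC}, 2024. arXiv:2403.19146.
\bibitem{eftekhari} A. Eftekhari, H. L. Yap, C. J. Rozell and M. B. Wakin. The restricted isometry property for random block diagonal matrices. \emph{Appl. Comput. Harmon. Anal.}, 38, 2015.
\bibitem{hybrid} N. Charalambides and A. Mazumdar. Distributed hybrid sketching for $\ell_2$-embeddings. arXiv:2412.20301.
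\bibitem{sparse} Shashank S, M. Chakraborty and S. Kar. Communication-efficient distributed sketching for sparse linear regression. arXiv:2611.38558, 2026.
\bibitem{vww} S. S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. \emph{SODA}, 2020. arXiv:1906.05832.
\bibitem{llw} Y. Li, H. Lin and D. P. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. \emph{COLT}, 2023.
\bibitem{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{lmp} M. Li, G. L. Miller and R. Peng. Iterative row sampling. \emph{FOCS}, 2013.
\bibitem{uniform} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{anrw} N. Alon, N. Nisan, R. Raz and O. Weinstein. Welfare maximization with limited interaction. \emph{FOCS}, 2015.
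\bibitem{ak} S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. \emph{SODA}, 2018. arXiv:1801.02793.
\bibitem{akz} S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. \emph{PODS}, 2019.
\bibitem{raz} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem{cg} L. Chen and O. Grossman. Broadcast congested clique: planted cliques and pseudorandom generators. \emph{PODC}, 2019.
\bibitem{ssv} V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{openai} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
\bibitem{gpw} M. G\"o\"os, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
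\bibitem{ns} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4, 1994.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{cnw} M. B. Cohen, J. Nelson and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.
\bibitem{lmpv} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
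\end{thebibliography}

\end{document}
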